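# Runge-Kutta Means from a Least-Squares Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process solvers for ordinary differential equations (ODEs) return a distribution over solutions. Schober, Duvenaud and Hennig showed that, with integrated Wiener priors started in the infinite past, this distribution is proper and its mean is a Runge-Kutta estimate of order one, two or three. Their proof treats each order separately and relies on computer algebra. We give a short proof that covers all three orders. By the binomial theorem, the prior variance of a prediction error is a fixed quadratic plus a penalty on the errors made on polynomials. Comparing the best predictor with polynomial interpolation then gives the evaluation nodes, the final weights and the limiting covariance. No Gram matrix is evaluated or inverted.

## 1 Introduction

Runge-Kutta (RK) methods and Gaussian process (GP) regression both predict the solution of an ODE by linear combinations of slopes. Schober, Duvenaud and Hennig [1, Theorems 1–3] found priors for which the two predictions agree: the $q$-times integrated Wiener process yields the RK methods of order $q\le 3$. For $q=2,3$ the onset of the process must recede to $-\infty$. Their proof computes the posterior in closed form with a symbolic toolbox and passes to the limit. The covariance alone is listed in six cases for $q=2$ and ten for $q=3$. Schober, Särkkä and Hennig [2, §3.2] later added one method of order four. The other accounts known to us, such as [3], quote the result without a new proof.

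Links between GPs and polynomial rules have a longer history. Choosing a rule to minimize the $L^2$ norm of its Peano kernel goes back to Sard [4]; see [5] for the average-case interpretation. Flat priors on polynomial coefficients lead to splines [6] and to polynomially exact cubature [7]. Polynomial features give Adams methods [8], and increasingly flat kernels give polynomial interpolation and regression [9, 10]. The closest argument to ours is that of Karvonen and Särkkä [11, Theorem 2.4]. For the Gaussian kernel, they bound the errors of the optimal rule on basis functions by comparing it with a rule that is exact on those functions. We borrow this comparison.

We show that, for integrated Wiener processes, the comparison needs only one elementary identity, Eq. (6) below. The identity also gives the limiting covariance as a single integral, and shows why Euler's method needs no limit. No result of [1] is used.

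## 2 Background

Consider $\dot x=f(x,t)$, $x(t_0)=x_0$, with $f$ continuous, and fix a step $h>0$. We write $x$ as a scalar. For systems, take one independent GP per component; all weights below then act componentwise.

An explicit *Runge-Kutta method* with $q$ stages uses times $t_i=t_0+hc_i$, with $c_1=0$, and computes

$$
\hat x_i=x_0+h\sum_{l<i}w_{il}y_l,\qquad y_i=f(\hat x_i,t_i),\qquad \hat x(t_0+h)=x_0+h\sum_{i=1}^q b_iy_i .
$$

Table 1 shows the methods treated in [1]. In each of them $t_1,\dots,t_q$ are distinct, and we assume this throughout.

| $q$ | $c$ | $w_{il}$ | $b$ (with $\sum_i b_i=1$) |
|---|---|---|---|
| 1 | $(0)$ | none | $b_1=1$ |
| 2 | $(0,\alpha)$ | $w_{21}=\alpha$ | $b_2=\frac1{2\alpha}$ |
| 3 | $(0,u,v)$ | $w_{21}=u,\ \ w_{32}=\frac{v(v-u)}{u(2-3u)},\ \ w_{31}=v-w_{32}$ | $b_2=\frac{2-3v}{6u(u-v)},\ \ b_3=\frac{2-3u}{6v(v-u)}$ |

*Table 1: The RK families of order $q\le3$ [12]. Here $\alpha,u,v\in(0,1]$, $u\ne v$ and $u\ne 2/3$.*

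*Polynomial interpolation* describes the final weights. For $0\le j\le q$ there is exactly one polynomial $p_j$ of degree at most $j$ with

$$
p_j(t_0)=x_0,\qquad \dot p_j(t_i)=y_i\quad(1\le i\le j),
$$

obtained by integrating the Lagrange interpolant of the slopes. The first three are

$$
p_0=x_0,\qquad p_1(t)=x_0+(t-t_0)y_1,\qquad p_2(t)=p_1(t)+\frac{(t-t_0)^2}{2hc_2}(y_2-y_1).\tag{1}
$$

Every method of order $q$ satisfies $\sum_i b_ic_i^{m-1}=1/m$ for $1\le m\le q$, as one sees by applying it to $\dot x=(t-t_0)^{m-1}$. Its weights therefore integrate $\dot p_q$ exactly. Whatever the values $y_i$ are,

$$
p_q(t_0+h)=x_0+h\sum_{i=1}^q b_iy_i .\tag{2}
$$

The *Wiener process* with onset $-\tau<t_0$ has covariance

$$
k^0(t,t')=\sigma^2\min(t+\tau,t'+\tau)=\sigma^2\int_{-\tau}^\infty \mathbb 1_{r<t}\,\mathbb 1_{r<t'}\,dr .
$$

Integrating $q\geq1$ times from $-\tau$ in each argument gives

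$$
k^q(t,t')=\sigma^2\int_{-\tau}^\infty\varphi_r(t)\varphi_r(t')\,dr,\qquad \varphi_r(t)=\frac{(t-r)_+^q}{q!}.
$$

The prior is $x\sim\mathcal{GP}(0,k^q)$. If $E$ and $E'$ are linear combinations of evaluations of a function and its first derivative, differentiation under the integral gives

$$
\operatorname{cov}(Ex,E'x)=\sigma^2\int_{-\tau}^\infty (E\varphi_r)(E'\varphi_r)\,dr .\tag{3}
$$

The truncated powers $r\mapsto(z-r)_+^n$, for distinct pairs $(z,n)$ with $z>-\tau$, are linearly independent on $(-\tau,\infty)$. Indeed, the jump of the $n$-th derivative at $z$ isolates one coefficient of a linear combination. By (3), distinct values and slopes of $x$ thus have a positive definite covariance matrix, so noise-free conditioning is well defined.

*Gaussian conditioning* is least-squares prediction. Fix $j$ and a target time $t$. For weights $a\in\mathbb R^{j+1}$, define the prediction error

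$$
E_ag=g(t)-a_0g(t_0)-\sum_{i=1}^j a_i\dot g(t_i).
$$

Given $x(t_0)=x_0$ and $\dot x(t_i)=y_i$ for $1\le i\le j$, the posterior mean is

$$
\mu_j(t)=a^\tau_0x_0+\sum_{i=1}^j a^\tau_iy_i,\qquad a^\tau=\operatorname*{arg\,min}_a\ \operatorname{var}(E_ax).\tag{4}
$$

The minimizer is unique and does not depend on the data. The posterior covariance $C_j(t,t')$ is the prior covariance of the optimal errors for the targets $t$ and $t'$.

We write $a^*$ for the weights of interpolation, so that $p_j(t)=a_0^*x_0+\sum_{i=1}^j a_i^*y_i$. Let $d_m(a)$ be the value of $E_a$ on the monomial $z\mapsto z^m$. Polynomials of degree at most $j$ correspond bijectively to their data, and interpolation reproduces them. Hence, wherever the origin of time is placed,

$$
a\mapsto\big(d_0(a),\dots,d_j(a)\big)\ \text{ is an invertible affine map that vanishes at } a^*.\tag{5}
$$

## 3 Results

A GP solver computes

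$$
\hat x_i=\mu_{i-1}(t_i)+\delta_i,\qquad y_i=f(\hat x_i,t_i),\qquad i=1,\dots,q,
$$

and returns $\mathcal{GP}(\mu_q,C_q)$. The offset $\delta_i$ is a fixed linear combination of the earlier slopes. Evaluation at the posterior mean is the case $\delta_i=0$. To match an RK method, the nodes $\hat x_i$ and the prediction $\mu_q(t_0+h)$ must converge to their RK values as $\tau\to\infty$. In addition, $C_q$ must have a finite limit, so that the output is a proper GP. One lemma supplies all three properties.

### 3.1 Integrated Wiener priors penalize errors on polynomials

**Lemma.** *Let $q\ge1$, $0\le j\le q$ and $t,t'\in\mathbb R$. As $\tau\to\infty$:*

*(i) $a^\tau\to a^*$.*

*(ii) For $j=q$, put $G_t(r)=E_{a^*}\varphi_r$. This function is bounded with compact support, and*

$$
C_q(t,t')\to C(t,t'):=\sigma^2\int_{\mathbb R}G_t(r)G_{t'}(r)\,dr .
$$

*Proof.* We may take $\sigma=1$. Translate time so that $t,t',t_0,\dots,t_j\ge0$, which changes $\tau$ only by a constant. For $r>0$, the function $\varphi_{-r}(z)$ equals the polynomial $(z+r)^q/q!$ near all these times. Split (3) at zero and apply the binomial theorem:

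$$
\operatorname{var}(E_ax)=
\underbrace{\int_0^\tau\Big(\sum_{m=0}^q\frac{d_m(a)\,r^{q-m}}{m!\,(q-m)!}\Big)^2dr}_{A_\tau(a)}
+\underbrace{\int_0^\infty(E_a\varphi_r)^2\,dr}_{V(a)} .\tag{6}
$$

The second integrand vanishes for large $r$. So $V$ is a nonnegative polynomial in $a$ that does not depend on $\tau$.

(i) Substitute $r=\tau\rho$ in $A_\tau$. The integral of a squared polynomial over $[0,1]$ is a positive definite form in its coefficients. Hence, for some $\kappa>0$ depending only on $q$,

$$
A_\tau(a)\ge\kappa\sum_{m=0}^q d_m(a)^2\,\tau^{2(q-m)+1}.
$$

At $a=a^*$, the sum in (6) is by (5) a fixed polynomial of degree less than $q-j$, and is zero if $j=q$. Since $a^\tau$ is the minimizer, for $\tau\ge1$ we get

$$
\kappa\,\tau^{2(q-j)+1}\sum_{m=0}^j d_m(a^\tau)^2
\le\operatorname{var}(E_{a^\tau}x)
\le\operatorname{var}(E_{a^*}x)
=O\big(\tau^{2(q-j)}\big).\tag{7}
$$

Thus $d_m(a^\tau)\to0$ for all $m\le j$, and (5) gives $a^\tau\to a^*$.

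(ii) For $j=q$, the bounded function $G_t$ vanishes for $r<0$ as well as for large $r$, and $A_\tau(a^*)=0$. The middle inequality of (7) becomes

$$
0\le A_\tau(a^\tau)\le V(a^*)-V(a^\tau),
$$

and the right side tends to zero by (i). The same holds for the target $t'$. Now write $C_q(t,t')$ as the integral (3) for the two optimal errors. The part over $(-\tau,0)$ tends to zero by the Cauchy-Schwarz inequality. The part over $(0,\infty)$ is a fixed polynomial in the two weight vectors, so by (i) it tends to $\int G_tG_{t'}\,dr$. ∎

The slopes collected by the solver depend on $\tau$. By part (i), continuity of $f$ and induction on $i$, all nodes and slopes converge, and their limits satisfy

$$
\hat x_i=p_{i-1}(t_i)+\delta_i,\qquad y_i=f(\hat x_i,t_i).\tag{8}
$$

By both parts, the output converges in finite-dimensional distributions to the proper process $\mathcal{GP}(p_q,C)$. By (2), its mean at $t_0+h$ combines the slopes with the RK weights. It only remains to compare the nodes (8) with Table 1.

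### 3.2 The once-integrated prior and Euler's method

**Theorem 1.** *Let $q=1$. For every onset $-\tau<t_0$, evaluation at the posterior mean yields Euler's method.*

*Proof.* The observation of $x_0$ is exact, so $\mu_0(t_0)=x_0$ and $y_1=f(x_0,t_0)$. Place the origin at $t_0$, and take $j=1$ and $t=h$ in (6). For $r>0$ we have $\varphi_r(0)=\dot\varphi_r(0)=0$, so $V$ does not depend on $a$. Since $A_\tau(a^*)=0$, the minimizer is $a^*=(1,h)$. Thus $\mu_1(t_0+h)=x_0+hy_1$. ∎

### 3.3 The twice-integrated prior and the second-order family

**Theorem 2.** *Let $q=2$ and $c=(0,\alpha)$ with $\alpha\in(0,1]$, and evaluate at the posterior mean. As $\tau\to\infty$, the nodes and the prediction converge to those of the second-order RK method with parameter $\alpha$. The posterior converges to the proper process $\mathcal{GP}(p_2,C)$.*

*Proof.* By (1) and (8), the limiting nodes are $x_0$ and $x_0+h\alpha y_1$. These are the nodes of Table 1. ∎

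### 3.4 The thrice-integrated prior and the third-order family

**Theorem 3.** *Let $q=3$ and $c=(0,u,v)$ as in Table 1. Take the first two nodes at the posterior mean, and the third with offset*

$$
\delta_3=-h\,\varepsilon(v)(y_2-y_1),\qquad \varepsilon(v)=\frac{v(3v-2)}{2(3u-2)} .
$$

*As $\tau\to\infty$, the nodes and the prediction converge to those of the third-order RK method with parameters $u,v$. The posterior converges to the proper process $\mathcal{GP}(p_3,C)$. For each $\tau$, the third node is $(\mu_2+g)(t_3)$, where*

$$
g=\delta_3\,\frac{C_2(\cdot,t_3)}{C_2(t_3,t_3)}
$$

*belongs to the reproducing kernel Hilbert space (RKHS) of the posterior covariance $C_2$.*

*Proof.* By (1) and (8), the limiting nodes are $x_0$, $x_0+huy_1$ and

$$
x_0+hvy_1+h\Big(\frac{v^2}{2u}-\varepsilon(v)\Big)(y_2-y_1).
$$

They agree with Table 1 because

$$
\frac{v^2}{2u}-w_{32}=\frac{v(2u-3uv)}{2u(2-3u)}=\varepsilon(v).
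$$

Since $t_3\neq t_0$, the positive definiteness shown in Section 2 gives $C_2(t_3,t_3)>0$. So $g$ is a well-defined multiple of a kernel section, and lies in the RKHS. ∎

The proof in [1] expresses the RKHS property through the curve $w$ that the limiting third node traces as $t=t_0+hv$ varies, and places this curve in the RKHS of $k^3$. That version also follows. By the integral form of $k^3$, its RKHS consists of the functions $\int_{-\tau}^\infty\varphi_r(\cdot)\psi(r)\,dr$ with $\psi\in L^2$. By Taylor's formula, these include every smooth function with compact support in $(-\tau,\infty)$. The curve $w$ is a quadratic polynomial. Multiplying it by a smooth cutoff gives an RKHS element equal to $w$ on $[t_0,t_0+h]$.

**Conventions and scope.** The offset is printed in [1] as $+\varepsilon(v)(y_2-y_1)$. The weights displayed just before it there require the sign and the factor $h$ used above. We have oriented $\tau$ so that the distance from the onset to $t_0$ grows, which is the limit computed in the supplement of [1]. As in [1], the theorems concern one RK step, and the third-order family is that of Table 1. The exceptional third-order methods with a repeated $c_i$ lie outside this model, since noise-free observations cannot assign two slopes to one time.

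## 4 Examples and comparison

**The limiting covariance.** The integral in the lemma replaces the sixteen case formulas in the supplement of [1]. It also shows that $C(t,t)>0$ for $t\ne t_0$, because $G_t$ is then a nontrivial combination of truncated powers. For instance, let $q=2$, $t_0=0$ and $t\ge0$. Then $G_t$ vanishes for $r<0$, and

$$
G_t(r)=\tfrac12(t-r)_+^2-\frac{t^2}{2h\alpha}(h\alpha-r)_+\qquad(r\ge0).
$$

Squaring and integrating gives

$$
C(h,h)=\sigma^2h^5\Big(\frac1{20}-\frac{\alpha(2-\alpha)^2}{24}\Big).
$$

This agrees with the symbolic result in [1], and confirms the observation made there that $\alpha=2/3$ minimizes the variance.

**Fourth order.** The lemma holds for every $q$. Take $q=4$, $c=(0,\frac13,\frac12,1)$ and no offsets. Integrating Lagrange polynomials in (8) gives the rows $(\frac13)$, $(\frac18,\frac38)$ and $(\frac12,-\frac32,2)$ of $(w_{il})$. The final weights are Simpson's, $(\frac16,0,\frac23,\frac16)$. This recovers the fourth-order match reported in [2].

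**Comparison to flat priors and flat kernels.** One could try to deduce the theorems from a flat-prior limit such as [7, Theorem 2.5], adapted to derivative data. That route needs data that determine a polynomial of degree $q$, which is the case only after the last stage. It does not give the nodes, because at earlier stages the limit depends on how the prior becomes flat. For example, give the coefficients of $1,t,t^2,t^3$ independent priors of equal, diverging variance, and observe $x(0)=\dot x(0)=0$ and $\dot x(1)=1$. The limiting mean is the interpolant with the shortest coefficient vector, $(2t^2+3t^3)/13$, whereas $p_2(t)=t^2/2$. In (6), the different powers of $\tau$ select the interpolant of lowest degree.

The flat-kernel results need more machinery. The analysis in [10] rests on spectral asymptotics of kernel matrices. The proof in [11] concerns analytic kernels. It uses a series description of the RKHS, an auxiliary rule and tail estimates, and its limiting variance is zero. In (6) the expansion is a finite sum, interpolation itself serves as the competitor, and the remaining term $V(a^*)$ gives the limiting variance.

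## 5 Conclusions

The remote past of an integrated Wiener process penalizes a predictor for its errors on polynomials, most heavily for those of low degree. As the onset recedes, the posterior mean after each of the first $q$ slopes therefore becomes a polynomial interpolant. After the last slope, the posterior covariance becomes that of the interpolation error. The theorems of [1] follow because the final weights of these Runge-Kutta methods are interpolatory as well.
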